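# On the range of conditionals families for binary data with random correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a uniformly random correlation matrix can be reproduced exactly by a binary family whose conditionals are generalized linear models. In high dimensions there is a sharp threshold. It is an explicit function of the means, and it is the same for the logistic, probit and complementary log-log links. For means $1/2$ these families attain the fraction $(1+\sqrt{2\pi-3})/\pi=0.895\ldots$ of all correlations, whereas the Gaussian copula attains $2/\pi=0.636\ldots$. At these means, no family that fixes the law of the first components before reading the remaining correlations does better. The main tool is a Poincaré inequality for conditionals families with strong interactions.

## 1 Introduction

Simulation studies and adaptive Monte Carlo algorithms often call for binary vectors with given means and correlations. Two constructions scale to high dimensions. One dichotomizes a Gaussian vector (Emrich and Piedmonte, 1991). The other draws each component from a regression on its predecessors (Qaqish, 2003; Farrell and Sutradhar, 2006). Schäfer (2011) studies the second construction for a general link $\mu$. His experiments on random cross-moment matrices show that logistic conditionals reproduce markedly stronger dependence than the Gaussian copula.

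Theorem 3.2 of that paper would explain this finding. It asserts that the $\mu$-conditionals family attains every positive definite covariance that respects the pairwise Fréchet bounds. However, these conditions do not ensure that any binary distribution exists (Chaganty and Joe, 2006). For instance, three fair signs with correlations $-2/5$ would have a sum with second moment $3/5<1$.

We therefore ask what the experiments measure. Draw a correlation matrix uniformly at random and multiply its off-diagonal entries by $\lambda$. *Up to which $\lambda$ does the $\mu$-conditionals family match all moments exactly, and could another link or another sequential construction go further?*

We find that the family succeeds as long as the squared multiple correlation of each component on its predecessors stays below
$$\kappa(m)=\frac{\varphi(\Phi^{-1}(m))^2}{m(1-m)}\in(0,1).$$
Here $m$ is the mean of that component, and $\varphi,\Phi$ are the standard normal density and distribution function.

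Ranges of binary families have been compared by Chaganty and Joe (2006) and Preisser and Qaqish (2014). Ghosh and Henderson (2003) observed numerically that Gaussian copulas rarely attain a uniform correlation matrix. More recently, Avis et al. (2026) bounded the volume of the set of binary correlation matrices using Gaussian signs, and Wang and Zhang (2026) studied worst-case shrinkage for uniform marginals. A recent preprint (arXiv:2612.47577) shows that a uniform correlation matrix is close to a binary one; we return to it in Section 5.2. We know of no earlier threshold for a conditionals family on random matrices.

In Section 2, we introduce the families and the random matrices. Section 3 states the results and proves that the moments are attained below the threshold. Section 4 proves failure above it. In Section 5, we compare with the Gaussian copula family and discuss the scope of the results.

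## 2 Preliminaries on random cross-moments

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. There are two sources of randomness. Averages over a binary vector $\Gamma$ are written $\langle\cdot\rangle$, with norms $\|\cdot\|_p$. The symbols $\mathbb P$ and $\mathbb E$ refer to the random matrix and to auxiliary Gaussian variables.

We fix $m_0\in(0,1/2)$ and $\varepsilon\in(0,1)$. The mean vector $\mathbf m\in[m_0,1-m_0]^d$ is deterministic, and $0\le\lambda\le1-\varepsilon$ unless stated otherwise. Limits are taken as $d\to\infty$ and are uniform in $\mathbf m$ and $\lambda$. We put
$$s_i=\sqrt{m_i(1-m_i)},\qquad X_i=(\Gamma_i-m_i)/s_i,\qquad \kappa_i=\kappa(m_i).$$

### 2.1 Parametric families

**Definition.** A *regular link* is a smooth bijection $\mu\colon\mathbb R\to(0,1)$ with $\mu'>0$ and bounded derivatives of every order, such that for some constant $c_\mu$
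$$[\mu(x+a)-\mu(x)]^2\le c_\mu a^2\mu(x)[1-\mu(x)]\qquad(x\in\mathbb R,\ |a|\le1/2).\tag{1}$$
The *$\mu$-conditionals family* consists of the laws under which, given $\Gamma_{1:i-1}$, the event $\Gamma_i=1$ has probability $\mu(\theta_i+\sum_{k<i}a_{ik}\Gamma_k)$. We call the strictly lower triangular matrix $A=(a_{ik})$ the *weight matrix*.

The logistic, probit and complementary log-log links are regular. For each of them, $\mu'(x+a)^2/(\mu(x)[1-\mu(x)])$ is bounded on $\mathbb R\times[-1/2,1/2]$, which gives (1).

**Definition.** A *nested family* is a measurable, partially defined map $M\mapsto q_M$ with two properties. First, $q_M$ is a binary law with $\langle\Gamma\Gamma^\top\rangle=M$. Secondly, if $q_M$ is defined and $M'$ is a leading principal submatrix of $M$, then $q_{M'}$ is defined and is the corresponding marginal of $q_M$. The family *attains* $M$ if $q_M$ is defined. It may depend on $d$, $\mathbf m$ and $\lambda$.

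The $\mu$-conditionals family is nested. Indeed, given the earlier rows, the moment equations for a new row ask for a critical point of a strictly convex function, so they have at most one solution. The Gaussian copula family is nested because each latent correlation is determined by a $2\times2$ submatrix of $M$.

### 2.2 Random cross-moment matrices

Let $N=d+1$, let $u_1,\dots,u_d$ be independent $\mathcal N(0,I_N/N)$ vectors, and put $v_i=u_i/|u_i|$. We denote by $V_n$ the matrix with rows $v_1,\dots,v_n$, and by $\mathbb E_n$ the expectation given $u_1,\dots,u_n$.

The matrix $\Xi=V_dV_d^\top$ has density proportional to $(\det\Xi)^{(N-d-1)/2}=1$, so it is uniform on the set of correlation matrices (Muirhead, 1982, sec. 5.1). Define
$$\Sigma=(1-\lambda)I+\lambda\Xi,\qquad M(\lambda)=(m_im_j+s_is_j\Sigma_{ij})_{i,j\le d}.$$
We write $\Sigma_n$ and $M_n$ for the leading $n\times n$ blocks.

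Since $\max_{i\ne j}|\Xi_{ij}|\to0$ in probability, the Fréchet bounds hold with probability tending to one. Up to $o(1)$ in total variation, $M(1)$ is therefore uniform among Schäfer's cross-moment matrices with diagonal $\mathbf m$. The path $M(\lambda)$ is the interpolation that he applies row by row in his fitting procedure (Schäfer, 2011, sec. 5.1).

### 2.3 Linear predictors

Put
$$S_n=\lambda\Sigma_n^{-1/2}V_n,\qquad P_n=\lambda I_N-S_n^\top S_n,\qquad r_n=\|S_n\|_F^2/N.$$
From $\lambda V_nV_n^\top\preceq\Sigma_n$ we get $\|S_n\|^2\le\lambda$ and $0\preceq P_n\preceq\lambda I$. For a law with cross-moments $M_n$, let
$$Y_n=\Sigma_n^{-1/2}X_{1:n},\qquad\Theta_n=S_n^\top Y_n,\qquad\zeta_n=\frac{|\Theta_n|^2-Nr_n}{\sqrt N},\qquad\omega_n=\langle\zeta_n^2\rangle.$$
Then $\langle\zeta_n\rangle=0$, and $Y_n$ is centered with identity covariance. In particular, Bessel's inequality $|\langle WY_n\rangle|\le\|W\|_2$ holds for every function $W$.

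The best linear predictor of $X_{n+1}$ is $L=v_{n+1}^\top\Theta_n$. Its variance $R=|S_nv_{n+1}|^2\le\lambda$ is the squared multiple correlation, and $\mathbb E_nR=r_n$. We also write $L'=v_{n+1}^\top P_n\Theta_n$ and $\delta=X_{n+1}-L$.

**Proposition 2.1.** *We have $\Theta_{n+1}=\Theta_n+P_nv_{n+1}\delta/(1-R)$, and hence*
$$J_n:=|\Theta_{n+1}|^2-|\Theta_n|^2=\frac{2L'\delta}{1-R}+\frac{|P_nv_{n+1}|^2\delta^2}{(1-R)^2}.\tag{2}$$
*For every fixed value of the binary vector, with $C_0$ depending only on $m_0$ and $\varepsilon$,*
$$|\Theta_n|^2\le C_0N,\qquad J_n^2\le C_0(1+L^4+L'^4),\qquad\mathbb E_n(L^4+L'^4)\le C_0.\tag{3}$$

*Proof.* Block inversion gives
$$\Sigma_{n+1}^{-1}=\operatorname{diag}(\Sigma_n^{-1},0)+\frac{ww^\top}{1-R},\qquad w=(-\lambda\Sigma_n^{-1}V_nv_{n+1},1).$$
Now use $\Theta_n=\lambda V_n^\top\Sigma_n^{-1}X_{1:n}$, $w^\top X_{1:n+1}=\delta$ and $\lambda V_{n+1}^\top w=P_nv_{n+1}$.

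The bounds (3) follow from $X_i^2\le1/m_0$, $\Sigma_n\succeq\varepsilon I$, $1-R\ge\varepsilon$ and $\mathbb E(v_{n+1}^\top x)^4\le3|x|^4/N^2$. ∎

**Definition.** The *threshold* of the mean vector $\mathbf m$ is
$$\lambda^*(\mathbf m)=\min_{i\le d}\Lambda_i,\qquad\Lambda_i=\tfrac12\Big(\kappa_i+\sqrt{\kappa_i^2+4\kappa_i(1-\kappa_i)\,d/i}\Big).$$

Note that $\lambda^*(\mathbf m)\le\Lambda_d<1$.

**Proposition 2.2.** *There is $c=c(m_0)>0$ such that, for each $\eta\in(0,1)$, with probability tending to one the following implications hold for all $i$:*
$$\Lambda_i\ge\lambda+\eta\ \Rightarrow\ r_{i-1}\le\kappa_i-c\eta,\qquad\quad\Lambda_i\le\lambda-\eta\ \Rightarrow\ r_{i-1}\ge\kappa_i+c\eta.$$

*Proof.* It suffices to consider convergent sequences of $\lambda$. We have
$$r_n=\frac1N\sum_j\frac{\lambda^2x_j}{1-\lambda+\lambda x_j},$$
where the $x_j$ are the eigenvalues of $V_nV_n^\top$. If $n/d\to t>0$, their empirical law tends to the Marchenko–Pastur law with ratio $t$ (Bai and Silverstein, 2010, ch. 3). The normalization of the rows does not matter, since $\max_i\big||u_i|-1\big|\to0$ in probability.

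Let $g$ be the integral of $(1-\lambda+\lambda x)^{-1}$ under this law. Then $r_n\to\rho:=\lambda t[1-(1-\lambda)g]$, and the equation for the Stieltjes transform reads $g(1-\rho)=1$. Thus $\rho=\rho(\lambda,t)$ is the root in $[0,1)$ of
$$f(x)=x(1-x)-\lambda t(\lambda-x).$$
The algebraic identity (2), averaged over a Gaussian vector $X$ with covariance $\Sigma$, shows that $r_n$ is nondecreasing in $n$. As $\rho$ is continuous with $\rho(\lambda,0)=0$, the convergence is uniform in $n$.

On $[0,1)$ the function $f$ has the sign of $x-\rho$, and $|f'|\le2$. For $t=i/d$ we have $t\Lambda_i(\Lambda_i-\kappa_i)=\kappa_i(1-\kappa_i)$, whence
$$f(\kappa_i)=t(\Lambda_i-\lambda)(\Lambda_i+\lambda-\kappa_i).$$
If $|\Lambda_i-\lambda|\ge\eta$, then $|\Lambda_i-\lambda|\ge\eta\Lambda_i/2$, so $|f(\kappa_i)|\ge\eta\kappa_i(1-\kappa_i)/2$. Hence $\kappa_i-\rho$ has the sign of $\Lambda_i-\lambda$ and modulus at least $\eta\kappa_i(1-\kappa_i)/4$. ∎

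## 3 The range of the conditionals families

**Theorem 3.1.** *Let $\mu$ be a regular link. Uniformly in $\mathbf m\in[m_0,1-m_0]^d$ and $0\le\lambda\le\lambda^*(\mathbf m)-\varepsilon$, the $\mu$-conditionals family attains $M(\lambda)$ with probability tending to one.*

**Theorem 3.2.** *Let $\mu$ be a regular link.*

1. *If all means lie in $[0.275,0.725]$, the probability that a nested family attains $M(\lambda)$ tends to zero, uniformly over all nested families and all $\lambda^*(\mathbf m)+\varepsilon\le\lambda\le1-\varepsilon$.*
2. *If all means are equal, the same conclusion holds for the $\mu$-conditionals family, whatever their common value in $[m_0,1-m_0]$.*
3. *For arbitrary $\mathbf m\in[m_0,1-m_0]^d$,*
$$\int_{\lambda^*(\mathbf m)}^1\mathbb P\big(\text{the $\mu$-conditionals family attains }M(\lambda)\big)\,d\lambda\to0.$$

For a common mean, the threshold is $\lambda^*=(\kappa+\sqrt{4\kappa-3\kappa^2})/2$. Since $\kappa(1/2)=2/\pi$, this gives the constant in the abstract.

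The condition $r_{i-1}<\kappa_i$ is what one would guess if the predictors were Gaussian. Such approximations are customary for asymmetric binary networks (Mézard and Sakellariou, 2011; Dahmen et al., 2016). The difficulty is to solve all $d(d+1)/2$ equations exactly. Each row needs a correction, and that correction changes the law on which all later rows are fitted.

We prepare the proof of Theorem 3.1 in three steps. Bounds on the weights imply concentration. Concentration makes a random predictor nearly Gaussian. This in turn yields a new row that preserves the bounds on the weights.

### 3.1 A Poincaré inequality

Let $\gamma^k$ denote $\gamma$ with its $k$th entry flipped. Put $\Delta_kf(\gamma)=f(\gamma^k)-f(\gamma)$ and $\Delta f=(\Delta_kf)_k$. We say that a law has *Poincaré constant $D$* if
$$\langle f^2\rangle-\langle f\rangle^2\le D\langle|\Delta f|^2\rangle\quad\text{for all }f.$$

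Martingale decompositions are a classical route to such inequalities (Lu and Yau, 1993; Chazottes et al., 2008). The version below uses only operator norms. This matters because our rows of weights have absolute sums of order $\sqrt d$.

**Lemma 3.3.** *For every $K\ge1$ there is $\eta_K>0$, depending also on $\mu$, with the following property. Suppose that $\|A\|\le K$, that $\max|a_{ik}|\le1/2$, and that the index set splits into at most $\nu$ intervals $I$ with $\|A_{II}\|\le\eta_K$. Then the $\mu$-conditionals law has a Poincaré constant depending only on $K$, $\nu$ and $\mu$.*

*Proof.* Let $\langle\cdot\rangle_k$ be the conditional expectation given $\gamma_{1:k}$, and let $p_i=\mu(h_i)$ be the conditional probability of $\gamma_i=1$. We can write
$$f=\langle f\rangle+\sum_ig_i(\gamma_i-p_i),$$
where $g_i$ depends only on $\gamma_{1:i-1}$. The variance of $f$ is at most $\sum_i\langle g_i^2\rangle$.

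Flipping $\gamma_k$ changes the conditional law of the later entries by the likelihood ratio
$$W_k=\prod_{i>k}\Big(1+\frac{\Delta_kp_i\,(\gamma_i-p_i)}{p_i(1-p_i)}\Big).$$
Its partial products $W_{k,i}$ form a martingale in $i$. By (1),
$$\langle W_k^2\rangle_k\le\prod_i(1+c_\mu a_{ik}^2)\le K_1^2:=\exp(c_\mu K^2).$$

The quantity $(1-2\gamma_k)g_k$ is the change in $\langle f\rangle_k$ under the flip. Therefore
$$(1-2\gamma_k)g_k=\langle W_k\Delta_kf\rangle_k+\langle(W_k-1)f\rangle_k.$$
The last term is the covariance of two martingales and equals $\sum_{i>k}\langle W_{k,i-1}\Delta_kp_i\,g_i\rangle_k$. Since $\Delta_kp_i\,g_i$ depends only on $\gamma_{1:i-1}$, we may replace $W_{k,i-1}$ by $W_k$. With $T=(\Delta_kp_i)_{i,k}$, the Cauchy–Schwarz inequality gives
$$\|g_k\|_2\le K_1\|\Delta_kf+(T^\top g)_k\|_2.\tag{4}$$

By Taylor's formula, $T_{ik}$ differs from $\mu'(h_i)a_{ik}(1-2\gamma_k)$ by at most a constant times $a_{ik}^2$. In any block of $A$, the squared entries have row and column sums at most the squared norm of that block. The Schur test therefore gives, at every $\gamma$,
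$$\|T_{II'}\|\le c\,(\|A_{II'}\|+\|A_{II'}\|^2),\qquad c=c(\mu).$$

Number the intervals from left to right and set $x_l=\langle|g_{I_l}|^2\rangle^{1/2}$. As $T$ is lower triangular, (4) yields
$$x_l\le K_1\langle|\Delta f|^2\rangle^{1/2}+K_1c(\eta_K+\eta_K^2)x_l+K_1c(K+K^2)\sum_{l'>l}x_{l'}.$$
Choose $\eta_K$ so that the coefficient of $x_l$ on the right is at most $1/2$. Backward induction on $l$ completes the proof. ∎

**Lemma 3.4.** *Suppose that a law has cross-moments $M_n$ and Poincaré constant $D$, and write $Y=Y_n$. For all vectors $w$, matrices $Q$ and functions $W$,*
$$\|w^\top Y\|_p\le C|w|,\qquad\|Y^\top QY-\operatorname{tr}Q\|_p\le C\|Q\|_F,\tag{5}$$
$$\big\|\langle WYY^\top\rangle-\langle W\rangle I\big\|_F\le C\|W\|_2,\tag{6}$$
*where $C$ depends only on $p$, $D$, $m_0$ and $\varepsilon$.*

*Proof.* Let $\langle f\rangle=0$. The Poincaré inequality for $f^k$ gives
$$\langle f^{2k}\rangle\le\langle f^k\rangle^2+Dk^2\big\langle|\Delta f|^2(|f|+|\Delta f|)^{2k-2}\big\rangle.$$
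Hölder's inequality and induction over $k=1,2,4,\dots$ show that $\|f\|_{2k}\le C\big\||\Delta f|\big\|_{2k}$. For $f=w^\top Y$ we have $|\Delta f|\le C|w|$, which proves the first bound.

For the second, take $Q$ symmetric. Then $|\Delta(Y^\top QY)|\le C(|QY|+\|Q\|_F)$. The first bound and Minkowski's inequality give $\big\||QY|\big\|_p\le C\|Q\|_F$.

Finally, pairing the matrix in (6) with $Q$ gives $\langle W(Y^\top QY-\operatorname{tr}Q)\rangle$. Thus (6) follows from (5) by duality. ∎

### 3.2 Random predictors

In this and the next subsection we condition on $u_1,\dots,u_n$. We fix a law with cross-moments $M_n$ and Poincaré constant $D$, drop the index $n$, and write $u=u_{n+1}$.

We must distinguish two kinds of constants.

- $C_0$ depends only on $\mu$, $m_0$ and $\varepsilon$. It **does not depend on $D$**.
- $f=O(N^{-a})$ means that, for every $p$ and all large $N$, we have $\mathbb E_n|f|^p\le CN^{-ap}$. Here $C$ may also depend on $p$ and $D$. Vectors are measured in Euclidean norm and matrices in operator norm.

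For example, $|u|^{\pm1}=1+O(N^{-1/2})$.

Put $b=Su$, $b'=SPu$, $\ell=b^\top Y$ and $\ell'=b'^\top Y$, so that $L=\ell/|u|$ and $L'=\ell'/|u|$. Also put $y=\langle\zeta Y\rangle$, which satisfies $|y|^2\le\omega$.

A *test function* is a smooth function $G=G(\ell,\ell')$ which, together with all its derivatives, grows at most polynomially. The growth bounds will be uniform for all test functions that we use.

For a fixed binary vector, $(\ell,\ell')$ is a centered Gaussian pair. Its covariance $Q$ is the Gram matrix of $(\Theta,P\Theta)$ divided by $N$. By (3) and (5), $Q$ is bounded and lies within $CN^{-1/2}$ of $\langle Q\rangle$ in every $\|\cdot\|_p$. Let $\overline G$ be the expectation of $G$ under $\mathcal N(0,\langle Q\rangle)$; the first coordinate of this law has variance $r$. Gaussian expectations are smooth in the covariance by the heat equation, so
$$\|\mathbb E_nG-\overline G\|_p\le CN^{-1/2}.\tag{7}$$
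If $G$ depends only on $\ell$, one more term of the expansion gives
$$\big\|\mathbb E_nG-\overline G-\overline{G''}\,\zeta/(2\sqrt N)\big\|_p\le C/N.\tag{8}$$

The next lemma quantifies the near-normality and near-linearity of random projections, which go back to Diaconis and Freedman (1984) and Hall and Li (1993).

**Lemma 3.5.** *For a test function $G$ and $W\in\{1,\zeta\}$,*

(a) $\langle WG\rangle=\langle W\rangle\overline G+O(N^{-1/2})$;

(b) $\langle WGY\rangle=\overline G\langle WY\rangle+\langle W\rangle\big(\overline{\partial_1G}\,b+\overline{\partial_2G}\,b'\big)+O(N^{-1/2})$.

*If $G$ depends only on $\ell$ and $e_G=\langle GY\rangle-\overline{G'}\,b$, then also*

(c) $\langle GYY^\top\rangle=\overline G\,I+\overline{G''}\,bb^\top+O(N^{-1/3})$;

(d) $\mathbb E_ne_G=\overline{G''}\,y/(2\sqrt N)+O(N^{-1})$, *and* $w^\top(e_G-\mathbb E_ne_G)=O(N^{-5/6})$ *for every unit vector $w$ not depending on $u$.*

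*Proof.* Let $f$ be a smooth function of $u$ with values in a normed space, and let $u'$ be an independent copy of $u$. The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that
$$\mathbb E\|f-\mathbb Ef\|^p\le(\pi/2)^p\,\mathbb E\Big\|\sum_ku'_k\,\partial_kf(u)\Big\|^p.$$
For scalar or vector $f$ with Jacobian $\nabla f$, it gives
$$\|\nabla f\|_F=O(N^{-a})\quad\Rightarrow\quad f-\mathbb E_nf=O(N^{-a-1/2}).\tag{9}$$

For fixed symmetric $n\times n$ matrices $B_k$, Tropp (2012, Theorem 1.2) gives
$$\mathbb P\Big(\Big\|\sum_ku_k'B_k\Big\|>t\Big)\le2n\exp\Big(-\frac{Nt^2}{2\|\sum_kB_k^2\|}\Big).$$
For a symmetric matrix $f$ we have $\|\sum_k(\partial_kf)^2\|=\sup_{|w|=1}\|\nabla(fw)\|_F^2$. Absorbing a logarithm, we obtain
$$\sup_{|w|=1}\|\nabla(fw)\|_F=O(1)\quad\Rightarrow\quad f-\mathbb E_nf=O(N^{-1/3}).\tag{10}$$

(a) The mean is given by (7). The gradient is $S^\top\langle W\partial_1G\,Y\rangle+PS^\top\langle W\partial_2G\,Y\rangle$. It is $O(1)$ by Bessel's inequality and (5), so (9) applies.

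(b) The difference between the left side and the main term has mean $O(N^{-1/2})$, by (7) and Bessel's inequality. Its Jacobian is
$$\big(\langle W\partial_1G\,YY^\top\rangle-\langle W\rangle\overline{\partial_1G}\,I\big)S+\big(\langle W\partial_2G\,YY^\top\rangle-\langle W\rangle\overline{\partial_2G}\,I\big)SP.$$
This has Frobenius norm $O(1)$ by (6) and part (a). Apply (9).

(c) Let $f$ be the difference. Its mean is $\langle(\mathbb E_nG-\overline G)YY^\top\rangle-\overline{G''}SS^\top/N$, which is $O(N^{-1/2})$ by (5) and (7). Moreover,
$$\nabla(fw)=\big(\langle G'\,(w^\top Y)\,YY^\top\rangle-\overline{G''}(b^\top w)I\big)S-\overline{G''}\,bw^\top S.$$
We have $\langle G'\,w^\top Y\rangle=\overline{G''}b^\top w+w^\top e_{G'}$. By (5) and (6), for all unit $w$,
$$\|\nabla(fw)\|_F\le\sqrt N|e_{G'}|+C\|G'\|_4+C|b|.$$
This is $O(1)$ by part (b). Apply (10).

(d) The mean follows from (8). The gradient of $w^\top e_G$ is $S^\top(\langle G'YY^\top\rangle-\overline{G'}I)w$. It is $O(N^{-1/3})$ by part (c), since $b^\top w=O(N^{-1/2})$. Apply (9). ∎

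### 3.3 Adding a component

Write $m=m_{n+1}$ and $s=s_{n+1}$. We now assume that $r\le\kappa(m)-c\varepsilon$, with $c$ from Proposition 2.2.

**Lemma 3.6.** *There are $\alpha\in\mathbb R$ and $\beta>0$ with $|\alpha|,\beta\le C_0$ such that $F(x)=\mu(\alpha+\beta x)$ satisfies $\overline F=m$ and $\overline{F'}=s$.*

*Proof.* Let $Z$ be standard normal. For $\tau\ge0$, the equation $\mathbb E\mu(\alpha+\tau Z)=m$ defines $\alpha$ as a continuous function of $(\tau,m)$. The quantity
$$\mathbb E[Z\mu(\alpha+\tau Z)]=\tau\,\mathbb E\mu'(\alpha+\tau Z)$$
vanishes at $\tau=0$. As $\tau\to\infty$ we have $\alpha/\tau\to\Phi^{-1}(m)$, so this quantity tends to $\varphi(\Phi^{-1}(m))=s\sqrt{\kappa(m)}$, uniformly in $m\in[m_0,1-m_0]$. It therefore equals $s\sqrt r$ for some $\tau\le C_0$. Set $\beta=s/\mathbb E\mu'(\alpha+\tau Z)$. Then $\beta\sqrt r=\tau$, and both equations hold. ∎

**Proposition 3.7.** *For large $N$ there is an event $\mathcal G$ of conditional probability at least $1-N^{-2}$ with the following property. On $\mathcal G$ there are $\theta$ and $a$ such that the conditional probability $\mu(\theta+a^\top Y)$ extends the law to one with cross-moments $M_{n+1}$, and*
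$$\theta=\alpha+O(N^{-1/2}),\qquad a=\big(\beta+O(N^{-1/2})\big)b+\frac{c_*y}{\sqrt N}+\xi+O(N^{-5/6}).\tag{11}$$
*The scalar $c_*$ does not depend on $u$, and $|c_*|\le C_0$. The vector $\xi$ is defined for all $u$. For every unit vector $w$ not depending on $u$,*
$$\xi=O(N^{-1/2}),\qquad w^\top\xi=O(N^{-5/6}).\tag{12}$$

Error terms defined only on $\mathcal G$ are understood to vanish outside it.

*Proof.* Put $\hat Y=(1,Y)$. We seek a zero $x=(\theta,a)$ of
$$\Psi(x)=\langle\mu(x^\top\hat Y)\hat Y\rangle-(m,\,sb/|u|),$$
which is the gradient of a convex function. At $x_0=(\alpha,\beta b)$, Lemmas 3.5 and 3.6 give
$$\Psi(x_0)=\big(\langle F\rangle-m,\ e_F+s(1-|u|^{-1})b\big)=O(N^{-1/2}).$$
With $F_1(t)=\mu'(\alpha+\beta t)$, they also give $\nabla\Psi(x_0)=H+O(N^{-1/3})$, where
$$H=\begin{pmatrix}\overline{F_1}&\overline{F_1'}\,b^\top\\ \overline{F_1'}\,b&\overline{F_1}I+\overline{F_1''}\,bb^\top\end{pmatrix}.$$

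We next bound $H$ from below. Let $Z$ be standard normal in $\mathbb R^n$ and $\hat Z=(1,Z)$. Since $|b|^2=r+O(N^{-1/2})$, Gaussian integration by parts shows that
$$H=\mathbb E_Z[F_1(b^\top Z)\hat Z\hat Z^\top]+O(N^{-1/2}).$$
For a unit vector $x$, the variable $x^\top\hat Z$ has second moment $1$ and fourth moment at most $3$. If $|b|\le2$, at least half of its second moment comes from the event $|b^\top Z|\le8$, on which $F_1$ is bounded below. In that case the Gaussian matrix is at least $c_0I$ for some constant $c_0>0$.

Let $\mathcal G$ be the event that $|\Psi(x_0)|\le N^{-1/3}$ and $\nabla\Psi(x_0)\succeq c_0I/2$. Markov's inequality with a high moment gives the required probability. By (5), $\nabla\Psi$ is Lipschitz in operator norm with a constant $C$. On $\mathcal G$, we thus have $\nabla\Psi\succeq c_0I/4$ on a ball of fixed radius about $x_0$. By strong convexity, $\Psi$ has a zero $x$ with $|x-x_0|\le8|\Psi(x_0)|/c_0=O(N^{-1/2})$.

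Taylor's formula now yields $H(x-x_0)=-\Psi(x_0)+O(N^{-5/6})$. The last $n$ coordinates read
$$\overline{F_1}\,(a-\beta b)=-e_F+O(N^{-1/2})\,b+O(N^{-5/6}),$$
where the coefficient of $b$ is a scalar and $\overline{F_1}=s/\beta\ge1/C_0$. Set $c_*=-\overline{F''}/(2\overline{F_1})$ and $\xi=-(e_F-\mathbb E_ne_F)/\overline{F_1}$. Parts (b) and (d) of Lemma 3.5 give (11) and (12). ∎

The term $c_*y/\sqrt N$ is a systematic correction. Over $d$ rows it can contribute a matrix of norm of order one, so we need a bound on $\omega$ that does not involve $D$.

**Proposition 3.8.** *For large $N$, the extended law satisfies*
$$\mathbb E_n[1_{\mathcal G}(1+\omega_{n+1})]\le(1+C_0/N)(1+\omega).$$

*Proof.* We have $\zeta_{n+1}=\zeta+(J-\langle J\rangle)/\sqrt N$. By (2),
$$\omega_{n+1}\le\omega+\frac{C_0}{\sqrt N}\big(|\langle\zeta L'\delta\rangle|+|\langle\zeta\delta^2\rangle|\big)+\frac{\langle J^2\rangle}N.\tag{13}$$
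By (3), the last term has mean at most $C_0/N$.

Put $h=\theta+a^\top Y$. Given $\Gamma_{1:n}$, the conditional means of $L'\delta$ and $\delta^2$ are
$$U_1=L'\Big(\frac{\mu(h)-m}s-L\Big),\qquad U_2=\frac{m^2+(1-2m)\mu(h)}{s^2}-2L\,\frac{\mu(h)-m}s+L^2.$$
Let $U(L,L',h)$ be either function. Let $G$ and $G_1$ be the values of $U$ and $\partial_hU$ at $(\ell,\ell',\alpha+\beta\ell)$. Both are test functions, and $|\overline{G_1}|\le C_0$.

Expand $U$ about this point, using (11). By (5), the second-order remainder contributes $O(N^{-1})$ to $\langle\zeta U\rangle$. Consider the first-order terms coming from $|u|^{-1}-1$, from $\theta-\alpha$ and from the coefficient of $b$. Each is a scalar $O(N^{-1/2})$ times the average of $\zeta$ against a test function, so each is $O(N^{-1})$ by Lemma 3.5(a). The remaining first-order term is
$$\big(c_*y/\sqrt N+\xi+O(N^{-5/6})\big)^\top\langle\zeta G_1Y\rangle.$$
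By Lemma 3.5(b), (12) and $|y|=O(1)$, we conclude that
$$\langle\zeta U\rangle=\langle\zeta G\rangle+c_*\overline{G_1}\,|y|^2/\sqrt N+O(N^{-5/6}).\tag{14}$$
The middle term has modulus at most $C_0\omega/\sqrt N$.

It remains to bound $\langle\zeta G\rangle$. The Gaussian Poincaré inequality, Bessel's inequality and (3) bound its variance in $u$ by
$$2N^{-1}\big\langle\zeta^2\,\mathbb E_n[(\partial_1G)^2+(\partial_2G)^2]\big\rangle\le C_0\omega/N.$$

For its mean, recall that $\ell$ has variance $r+\zeta/\sqrt N\in[0,C_0]$ under $\mathbb E_n$.

- If $U=U_2$, then $G$ depends only on $\ell$, so $|\mathbb E_nG-\overline G|\le C_0|\zeta|/\sqrt N$.
- If $U=U_1$, then $G=\ell'\psi(\ell)$ with $\psi(t)=(F(t)-m)/s-t$. Integration by parts gives $\mathbb E_nG=N^{-1}\Theta^\top P\Theta\;\mathbb E_n\psi'(\ell)$. Since $\overline{\psi'}=0$, we obtain $|\mathbb E_nG|\le C_0|\zeta|/\sqrt N$.

In both cases $|\mathbb E_n\langle\zeta G\rangle|\le C_0\omega/\sqrt N$. Thus (14) gives
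$$\mathbb E_n[1_{\mathcal G}|\langle\zeta U\rangle|]\le C_0(1+\omega)/\sqrt N+CN^{-5/6}.$$
Insert this in (13). The resulting error $CN^{-4/3}$ is less than $1/N$ once $N$ is large in terms of $D$. ∎

### 3.4 Fitting all components

Theorem 3.1 is the case $j=d$ of the following statement.

**Proposition 3.9.** *Let $K\ge1$, and suppose that $\Lambda_i\ge\lambda+\varepsilon$ for all $i\le j$. With probability at least $1-C_0/K-o(1)$, the $\mu$-conditionals family attains $M_j$ and $\omega_j\le K$.*

*Proof.* We choose $D$ below as a function of $K,\mu,m_0,\varepsilon$. Call stage $n<j$ *good* if

- $M_n$ is attained by a law with Poincaré constant $D$,
- $\omega_n\le K$, and
- $r_n\le\kappa_{n+1}-c\varepsilon$.

At a good stage, Proposition 3.7 provides an event $\mathcal G_n$. Let $\mathcal A_n$ be the event that stages $1,\dots,n$ are good and that $\mathcal G_1,\dots,\mathcal G_{n-1}$ occur. It is determined by $u_1,\dots,u_n$.

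On $\mathcal A_n\cap\mathcal G_n$, row $n+1$ of the weight matrix is $\operatorname{diag}(s_k^{-1})\Sigma_n^{-1/2}a$. The diagonal factor changes the norm bounds below by at most a factor $C_0$. We treat the four terms of (11) separately, padding rows with zeros.

*The main term.* It is a multiple $\beta_n+O(N^{-1/2})$ of $\Sigma_n^{-1/2}S_nv_{n+1}$. With probability tending to one, all these multiples are bounded by $C_0$. Let $B$ be the matrix whose row $n+1$ is $\Sigma_n^{-1/2}S_nv_{n+1}$.

For deterministic unit vectors $x,x'$ we have $x^\top Bx'=\sum_ix_iw_i^\top v_i$, where $w_i$ is determined by $u_1,\dots,u_{i-1}$ and $|w_i|^2\le1/\varepsilon$. Since $\mathbb E\exp(w^\top v_i)\le\exp(|w|^2/2N)$,
$$\mathbb P(|x^\top Bx'|>t)\le2\exp(-\varepsilon Nt^2/2).$$
Take a union bound over intervals $I$ and over $1/4$-nets of size at most $9^{|I|}$. With probability tending to one,
$$\|B_{II}\|\le C_0\sqrt{(|I|+\log N)/N}\quad\text{for all intervals }I,\qquad\max|B_{ik}|\le C_0\sqrt{\log N/N}.$$

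*The systematic term.* Each row has norm at most $C_0\sqrt{K/N}$, because $|y_n|^2\le\omega_n\le K$. The block indexed by $I$ therefore has norm at most $C_0\sqrt{K|I|/N}$.

*The fluctuating term.* Let $Z$ have rows $z_n=1_{\mathcal A_n}\Sigma_n^{-1/2}\xi_n$. By (12), $\mathbb E|z_n|^4\le CN^{-2}$. For $k<n$, the vector $z_k$ is determined by $u_1,\dots,u_n$, so (12) also gives
$$\mathbb E(z_n^\top z_k)^2\le CN^{-5/3}\,\mathbb E|z_k|^2\le CN^{-8/3}.$$
Hence $\mathbb E\|Z\|^4\le\mathbb E\|ZZ^\top\|_F^2\le CN^{-2/3}$.

*The remainder.* Its squared Frobenius norm has mean at most $CN^{-2/3}$.

Consequently, with probability tending to one, every weight matrix constructed on an event $\mathcal A_n\cap\mathcal G_n$ satisfies
$$\|A_{II}\|\le C_0\sqrt{K|I|/N}+N^{-1/10}\quad\text{for all intervals }I,\qquad\max|a_{ik}|\le1/2.\tag{15}$$

The constant $C_0$ in (15) does not depend on $D$. Put $K'=C_0\sqrt K+1$. For large $N$, the bounds (15) give the hypotheses of Lemma 3.3 with norm bound $K'$ and with $\nu=\lceil8C_0^2K/\eta_{K'}^2\rceil$ intervals of nearly equal length. We take $D$ to be the Poincaré constant supplied by that lemma. This choice is not circular, since $D$ affects only how large $N$ must be.

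By (15) and Propositions 2.2 and 3.7, outside an event of probability $o(1)$ the construction can stop only because some $\omega_n$ exceeds $K$. To bound the probability of this, set $\Omega_1=1+\omega_1\le C_0$ and
$$\Omega_{n+1}=\begin{cases}1_{\mathcal G_n}(1+\omega_{n+1})&\text{on }\mathcal A_n,\\ \Omega_n&\text{otherwise.}\end{cases}$$
Proposition 3.8 gives $\mathbb E\Omega_{n+1}\le(1+C_0/N)\mathbb E\Omega_n$, so $\mathbb E\Omega_j\le C_0$. If the construction reaches an index $n\le j$ with $\omega_n>K$, then $\Omega_j>K$. By Markov's inequality, this has probability at most $C_0/K$. ∎

## 4 Failure beyond the threshold

A nested family fixes the law of $\Theta_n$ before $v_{n+1}$ is revealed, and a single bit cannot be too strongly correlated with a random projection. For fair bits, this is the reason behind the drift bound $\sqrt{2/\pi}$ of Fiedler, Jackson, Lacker and Niles-Weed in online vector balancing (see Jo and Lee, 2026). For biased bits, we must also account for the variability of $|\Theta_n|$.

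**Lemma 4.1.** *There is $C_1=C_1(m_0)$ with the following property. For every $t>0$, the probability that a nested family attains $M_{n+1}$ while*
$$\sqrt{r_n/\kappa_{n+1}}\ge1+C_1\omega_n/N+t\tag{16}$$
*tends to zero, uniformly in $n$ and in the family. If $m_{n+1}\in[0.275,0.725]$, we may take $C_1=0$.*

*Proof.* Condition on $u_1,\dots,u_n$. This fixes the law of $\Gamma_{1:n}$ and decides (16). We use the symbols $u,b,\ell,m,s,r$ as before and write $\kappa=\kappa(m)$. Replacing $(\Gamma_{n+1},\ell)$ by $(1-\Gamma_{n+1},-\ell)$ if necessary, we may assume that $m\le1/2$. Put $z=\Phi^{-1}(1-m)\ge0$.

If $M_{n+1}$ is attained, then
$$s|b|^2/|u|=\langle\Gamma_{n+1}\ell\rangle\le\langle(\ell-z\sqrt r)_+\rangle+zm\sqrt r.\tag{17}$$
The left side is $sr+o(1)$ in probability. The right side is a $1$-Lipschitz function of $u$, so its variance is at most $1/N$. Its mean is $\sqrt r\,\langle g(x)\rangle$, where
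$$x=\frac{|\Theta_n|^2}{Nr},\qquad g(x)=\mathbb E(\sqrt x\,Z-z)_++zm,$$
and $Z$ is standard normal. Note that $\langle x\rangle=1$ and $\langle(x-1)^2\rangle=\omega_n/(Nr^2)$.

We have $g(1)=\varphi(z)=s\sqrt\kappa$ and $g'(x)=\varphi(z/\sqrt x)/(2\sqrt x)$. Since $g$ is smooth near $1$ and grows at most linearly,
$$g(x)\le\varphi(z)(1+x)/2+C(x-1)^2\qquad(x\ge0)\tag{18}$$
for some $C=C(m_0)$. The mean of the right side of (17) is thus at most $s\sqrt{r\kappa}+C\omega_n/(Nr^{3/2})$. If (16) holds with a suitable $C_1$, this is at most $sr-s\kappa t$. Then (17) has probability $o(1)$.

For $m\ge0.275$ we have $z\le0.6$, and we show that (18) holds with $C=0$. The function $g$ is concave on $[z^2,\infty)$, so there it lies below its tangent at $1$. It is convex on $[0,z^2]$, so it remains to check that $g(0)=zm\le\varphi(z)/2$. The function $\varphi(z)-2z[1-\Phi(z)]$ has derivative $z\varphi(z)-2[1-\Phi(z)]<0$ on $[0,0.6]$. Its value at $0.6$ is $0.3332\ldots-0.3291\ldots>0$. ∎

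*Proof of Theorem 3.2.* For part 1, choose $i$ with $\Lambda_i=\lambda^*(\mathbf m)$. By Proposition 2.2, $r_{i-1}\ge\kappa_i+c\varepsilon$ with probability tending to one. Lemma 4.1 with $C_1=0$ gives the claim.

For parts 2 and 3, we show that $\omega_n/N$ has too little time to grow. Define the nonincreasing function
$$\tau(x)=\min\{i:\Lambda_i\le x\}/d\qquad(x\ge\lambda^*).$$
Fix $\eta\in(0,\varepsilon)$ and let $\lambda^*+\eta\le\lambda\le1-\varepsilon$. Put $j=d\tau(\lambda+\eta)-1$ and $n=d\tau(\lambda-\eta)-1$, so that $j\le n$. Proposition 3.9, with $\eta$ in place of $\varepsilon$, shows that $\omega_j$ is bounded in probability. Proposition 2.2 shows that $r_n\ge\kappa_{n+1}+c\eta$ with probability tending to one.

The quantity $\sqrt{\omega_k/N}$ is the standard deviation of $|\Theta_k|^2/N$. If $M_n$ is attained, (2) and (3) therefore give
$$\sqrt{\omega_n/N}\le\sqrt{\omega_j/N}+\frac{C_0}N\sum_{k=j}^{n-1}w_k.$$
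Here $w_k=\langle1+L^4+L'^4\rangle^{1/2}$ at stage $k$ if $M_k$ is attained, and $w_k=0$ otherwise. By (3), $\mathbb E_kw_k^2\le C_0$. The martingale $\sum_k(w_k-\mathbb E_kw_k)$ thus has variance at most $C_0N$. Hence, on the event that $M_n$ is attained,
$$\sqrt{\omega_n/N}\le C_0[\tau(\lambda-\eta)-\tau(\lambda+\eta)]+o(1)$$
in probability. These constants come from (3) and do not depend on $\eta$.

By Lemma 4.1, there is therefore $c_1=c_1(m_0,\varepsilon)>0$ such that the probability of attaining $M(\lambda)$ tends to zero uniformly over those $\lambda$ for which
$$\tau(\lambda-\eta)-\tau(\lambda+\eta)\le c_1\sqrt\eta.\tag{19}$$

For a common mean, $\tau(x)$ is within $1/d$ of $\kappa(1-\kappa)/[x(x-\kappa)]$. This function is Lipschitz on $[\lambda^*,\infty)$, with a constant depending only on $m_0$. For a small fixed $\eta$ and large $d$, condition (19) thus holds for all $\lambda\ge\lambda^*+\varepsilon$. This proves part 2.

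In general, $\tau$ is monotone with values in $[0,1]$, so the left side of (19) has integral at most $2\eta$ over $\lambda\ge\lambda^*+\eta$. Hence (19) fails on a set of measure at most $2\sqrt\eta/c_1$. The upper limit of the integral in part 3 is at most $\varepsilon+\eta+2\sqrt\eta/c_1$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

## 5 Comparison of the families

### 5.1 The Gaussian copula family

The following consequence of the classical tetrachoric expansion serves as a benchmark.

**Proposition 5.1.** *Let all means equal $m$. For fixed $\lambda>\kappa(m)$, the Gaussian copula family attains $M(\lambda)$ with probability tending to zero. If $m=1/2$ and $\lambda<2/\pi$ is fixed, this probability tends to one.*

*Proof.* The correlation of a dichotomized Gaussian pair is strictly increasing in the latent correlation $\sigma$. Near zero it equals $\kappa\sigma$ up to an error of order $\sigma^2$. The latent matrix must therefore be
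$$(1-\lambda/\kappa)I+(\lambda/\kappa)\Xi+E,\qquad E_{ii}=0,\quad|E_{ij}|\le C\,\Xi_{ij}^2.$$
As $\mathbb E\,\Xi_{ij}^4\le3/N^2$, the norm $\|E\|_F$ is bounded in probability.

If $\lambda>\kappa$, the Marchenko–Pastur law shows that a positive fraction of the eigenvalues of $(1-\lambda/\kappa)I+(\lambda/\kappa)\Xi$ lies below a negative constant. The Frobenius distance from this matrix to the positive semidefinite cone then diverges, and adding $E$ cannot repair it.

If $m=1/2$, the latent correlations are $\sin(\pi\lambda\Xi_{ij}/2)$. Thus $|E_{ij}|\le C|\Xi_{ij}|^3$ and $\|E\|_F\to0$ in probability. For $\lambda<2/\pi$, the latent matrix is positive definite with probability tending to one. ∎

The table evaluates the two formulas.

| common mean | $0.5$ | $0.3$ | $0.1$ | $0.01$ |
|---|---|---|---|---|
| conditionals family, any regular link | $0.895$ | $0.860$ | $0.675$ | $0.296$ |
| Gaussian copula family | $0.637$ | $\le0.576$ | $\le0.343$ | $\le0.072$ |

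The conditionals family is strictly better at every common mean. Its advantage is unbounded for rare events, since $\lambda^*\sim\sqrt\kappa$ as $\kappa\to0$.

### 5.2 Discussion

These results explain the ranking of the logistic and Gaussian copula families that Schäfer observed. At a common mean, the copula needs the bulk of the *eigenvalues* of $\Sigma$ to exceed $1-\kappa$. The conditionals family needs this only of the *residual variances* $1-R$ of the successive regressions. The advantage comes from the sequential structure, and the choice of a regular link plays no role in the limit.

The order of the components does matter. We have $\lambda<\Lambda_i$ exactly when $\rho(\lambda,i/d)<\kappa_i$, and $\rho$ is nondecreasing in its second argument. Sorting the components by increasing $\kappa_i$ therefore maximizes $\lambda^*(\mathbf m)$. If half of the means are $0.3$ and half are $0.5$, the threshold is $0.895$ when the biased components come first and $0.860$ when they come last.

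For means $1/2$, the failure above $0.895$ is not caused by infeasibility. Theorem 5 of arXiv:2612.47577 states that the Frobenius distance from $\Xi$ to the polytope of correlation matrices of fair signs is $O_P(d^{-1/2})$. Among matrices with unit diagonal, this polytope contains a Frobenius ball of constant radius about $I$, because a centered quadratic form in independent signs has comparable $L^1$ and $L^2$ norms. By convexity, $M(\lambda)$ is feasible with probability tending to one for every fixed $\lambda<1$. The gap between $0.895$ and $1$ is thus the cost of nestedness, and greater numerical accuracy cannot close it.

Our model is not identical to Schäfer's experiments, which draw the means from all of $(0,1)$ and use a different difficulty parameter. Theorem 3.1 does not cover the truncated linear link, and the order of the components is fixed before the correlations are seen. We also leave open whether some other nested family exceeds $\lambda^*(\mathbf m)$ when the means lie outside $[0.275,0.725]$. By Lemma 4.1, such a family would have to prevent $|\Theta_n|^2/N$ from concentrating.
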